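# Traveling salesman problem with time cost on the line: a quasi-polynomial approximation scheme and a nearly matching lower bound under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit-speed server must serve $m$ requests released over time on a line. It pays its makespan plus a fixed rate for every unit of time that a request waits. We ask how well this cost can be minimized when all requests are known in advance. We give a $(1+\varepsilon)$-approximation whose running time is $m^{O(\log m)}$ times a polynomial in the input length, for every fixed $\varepsilon>0$. Under the Exponential Time Hypothesis (ETH) this is nearly the best possible: no constant or polylogarithmic ratio is attainable in time $m^{o(\log m/(\log\log m)^2)}$, and no ratio $2^{o(\sqrt{\log m})}$ is attainable in polynomial time. The lower bounds hold on a truncated line segment of polynomial length in which every node is requested at most once. All results also hold for total waiting time alone.

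**Keywords** Traveling salesman problem · Per-unit-time cost · Flow time · Approximation scheme · Exponential Time Hypothesis

## 1 Introduction

Picture a rescue vehicle on the only road left open after a disaster. Calls come from points along the road, none may be refused, and every minute of waiting does harm. Wu et al. (2020) model this as a traveling salesman problem (TSP) with per-unit-time cost. They show that no online algorithm has a constant competitive ratio, even on the half line, and their bounds on a truncated line segment grow linearly with its length.

These bounds come from the server's ignorance of future requests. So do the earlier negative results on waiting time of Krumke et al. (2002) and Simroth and Souza (2009). The natural remedy is lookahead, which Allulli et al. (2008) study. Behind it lies a more basic question: if the dispatcher knew every call in advance, could a good route be computed?

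The neighboring problems suggest that it could. On the line, makespan with release times is solvable in polynomial time (Psaraftis et al. 1990), and so is total waiting time without release times (Afrati et al. 1986). The latter problem has approximation schemes on trees and in Euclidean spaces of fixed dimension (Sitters 2013; Skachkov and Dorn 2026). With release times, the sum of service times has constant-factor approximations in general metrics (Das et al. 2018). For preemptive weighted flow time on one machine, the quasi-polynomial scheme of Chekuri and Khanna (2002) was eventually followed by a polynomial one (Armbruster et al. 2023).

The closest negative results concern exact solutions. Routing on a line with time windows is strongly NP-hard (Tsitsiklis 1992), and minimizing the sum of service times on a line with release times is NP-hard (Sitters 2004). For maximum waiting time in deliveries from a depot, Guo et al. (2021) prove strong inapproximability in general metrics but obtain a constant ratio on trees. Subtracting the release times destroys any approximation guarantee for the sum of service times. We know of no earlier approximation scheme, or hardness of constant-factor approximation, for total waiting time on the line.

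Relative to this work, we prove three things for a single unit-speed server on the line. (1) The problem has a quasi-polynomial approximation scheme. (2) Under ETH it has no polynomial-time constant-factor approximation, and not even one with ratio $2^{o(\sqrt{\log m})}$. (3) Under ETH the exponent $\log m$ of the scheme is optimal up to a factor $O((\log\log m)^2)$. Thus a ratio of $1000$ needs nearly the same exponent as a ratio of $1.01$.

The lower bound treats an unserved request as a memory cell whose position stores a number. The two sides of the origin then behave as two stacks. The main step packs $k$ Boolean wires into two such numbers.

Some ingredients are borrowed. Grouping about $\sqrt N$ bits to obtain a quasi-polynomial lower bound is an idea of Aaronson et al. (2014), also used by Braverman et al. (2015). We start from the planar formulas of Lichtenstein (1982), in the grid form of de Berg et al. (2020). The algorithm rounds deadlines to nested grids, a standard device in scheduling (see, e.g., Antoniadis et al. 2017).

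Section 2 fixes the model. Section 3 proves the lower bound on the truncated line segment. Section 4 gives the *Promise and Move Algorithm* and its approximation ratio, and Sect. 5 concludes.

## 2 Preliminaries

There are $m\ge2$ requests $R_i=(r_i,l_i)$, with rational release time $r_i\ge0$ and rational position $l_i$. The server starts at the origin at time $0$ and moves at speed at most $1$. It is non-zealous, so it may wait or turn anywhere. It serves $R_i$ at a time $s_i\ge r_i$ at which it is at $l_i$, and finally returns to the origin. For a rational cost rate $B\ge1$, the objective is

$$\text{makespan}+B\sum_{i=1}^m(s_i-r_i).$$

All statements below remain true, with the same proofs, if the makespan term is dropped. The *truncated line segment* consists of the integer nodes of $[-L,L]$.

A solution can be described by an order of the requests. If they are numbered in that order, the earliest service times are

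$$s_i=\max\{r_i,\ s_{i-1}+|l_i-l_{i-1}|\},\qquad s_0=l_0=0,\tag{1}$$

and the makespan is $s_m+|l_m|$. The optimum OPT is the least cost of an order. Integer data give integer service times.

**Lemma 1** *If all positions and release times change by at most $\delta$, then in any fixed order each waiting time changes by at most $3m\delta$, and the cost changes by at most $6Bm^2\delta$.*

**Proof** By (1) and induction, $s_i$ changes by at most $2i\delta$. So the makespan and each waiting time change by at most $(2m+1)\delta\le3m\delta$. Finally, $1+Bm\le2Bm$. ∎

ETH states that, for some $\gamma>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\gamma n})$. We use it through *Grid Embedded SAT*. An instance is a CNF formula with one to three literals per clause and at most three occurrences per variable, together with a drawing of its incidence graph in the $N\times N$ grid. Variables and clauses are distinct grid vertices, and occurrences are internally disjoint grid paths.

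De Berg et al. (2020) reduce 3-SAT to this problem with $N$ linear in the formula size. Together with the sparsification lemma (Impagliazzo et al. 2001), this gives the following.

**Fact** *Under ETH there is $\gamma_0>0$ such that Grid Embedded SAT cannot be solved in time $O(2^{\gamma_0N})$.*

## 3 Lower bound on truncated line segment

**Theorem 1** *Assume ETH and fix $B\ge1$. Consider instances on the truncated line segment with $L=7m^4$, integer release times at most $L$, and at most one request per node.*

*(i) No polynomial-time algorithm has approximation ratio $2^{o(\sqrt{\log m})}$.*

*(ii) No algorithm with running time $m^{o(\log m/(\log\log m)^2)}$ has approximation ratio $(\log m)^{O(1)}$.*

These instances obey the rule of Wu et al. (2020) that a node holds at most one unserved request, whatever the server does. To prove the theorem, we turn a formula into a program, and then turn the program into requests.

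### 3.1 Two-stack programs

A *program* is a fixed sequence of steps acting on a left stack and a right stack of *registers*. A register has a fixed *capacity* $n$ and holds a value in $\{0,\dots,n\}$. A *bit* is a register of capacity $1$. There are five kinds of steps.

- *New.* Push a bit with a prescribed value onto one stack.
- *Move.* Pop one or two registers from one stack and push $\varphi(a)$ onto the other. Here $\varphi$ is a prescribed nondecreasing function that vanishes exactly at $0$. If one register is popped, $a$ is its value. If two are popped, let the upper one have capacity $n$ and value $a_1$, and let the lower one have value $a_2$. Then $a=a_1$ if $a_2=0$, and $a=n+a_2$ otherwise.
- *Split.* Pop a register with value $a$, and push two registers of the same capacity onto the other stack. One of them gets $a$ and the other gets $0$.
- *Flag.* Pop a register with capacity $n$ and value $a$. Onto the other stack, push first the bit $\min\{a,1\}$, and then a register with capacity $2(n+1)n$ and value $2(n+1)a$.
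- *Test($\theta$).* Pop the top register of each stack, and fail if their values sum to more than $\theta$. The integer $\theta$ lies between $0$ and the sum of their capacities.

Only Split involves a choice. A run is *successful* if no Test fails. Every step is monotone: if its inputs decrease and its choice stays the same, then its outputs do not increase and a passed Test is still passed.

We read the left stack from bottom to top, followed by the right stack from top to bottom, as one *tape*. The *head* lies between the stacks, and a Move with $\varphi(a)=a$ shifts it by one place. A register next to the head can be discarded by a New with value $0$ and a Test that cannot fail.

A program is *closed* if it pops only registers that it has pushed. It can be run inside another program, and then it inserts its *output* at the head.

The empty program has *depth* $0$. A closed program has depth at most $q+\Delta$ if it can be cut into $q$ single steps and any number of closed programs of depth at most $\Delta$. The size of the routing instance will be exponential in the depth, so our aim is to keep the depth small.

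### 3.2 From a formula to a program

**Lemma 2** *There is a sequence of $O(k)$ steps, using capacities $2^{O(k)}$, that replaces adjacent bits $p_k,\dots,p_1$ by two registers $x,y$. It has a successful run on every input. Let its mirror image replace bits $p'_1,\dots,p'_k$ by registers $y',x'$. Then there are successful runs of the two sequences with*

$$x+x'\le2^k+1\quad\text{and}\quad y+y'\le2^k+1\tag{2}$$

*if and only if $p_i+p'_i\le1$ for every $i$.*

**Proof** We first define *branching* on a register with capacity $n$ and value $a\ge1$. Split it into adjacent registers $u,v$. Apply Flag to $u$ from the right stack and to $v$ from the left stack, shifting the head as needed. This part of the tape becomes

$$\lambda,\quad 2(n+1)u,\quad 2(n+1)v,\quad 1-\lambda,$$

where $\lambda=1$ if Split chose $u=a$, and $\lambda=0$ otherwise.

Put the two middle registers on one stack and Move them together with $\varphi(z)=\lceil z/(2(n+1))\rceil$. The result has capacity $2n$. Its value is $a+n\lambda$ if we used the left stack, and $a+n(1-\lambda)$ if we used the right stack. Call these the first and second kinds of branching. Each takes $O(1)$ steps.

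Now create bits $x=y=1$ to the right of $p_1$. In round $i=1,\dots,k$, apply the first kind of branching to $x$ and the second kind to $y$. Near the head, the tape then reads

$$p_i,\quad\lambda_i,\quad x,\quad1-\lambda_i,\quad\mu_i,\quad y,\quad1-\mu_i .$$

Apply Test(1) to the pair $p_i,\lambda_i$ and to the pair $1-\lambda_i,\mu_i$, and discard $1-\mu_i$. The successful runs are exactly those with

$$\mu_i\le\lambda_i\le1-p_i\qquad\text{for all }i.$$

In particular, $\lambda=\mu=0$ always succeeds. Writing $[\lambda]=\sum_i2^{i-1}\lambda_i$, the final values are $x=1+[\lambda]$ and $y=2^k-[\mu]$. The mirror image satisfies the same relations with primes.

If (2) holds, then

$$2^k-1\le[\mu]+[\mu']\le[\lambda]+[\lambda']\le2^k-1.$$

Hence $[\lambda']=2^k-1-[\lambda]$, which means that $\lambda'_i=1-\lambda_i$ for every $i$. Therefore $p_i+p'_i\le1$.

Conversely, if $p_i+p_i'\le1$ for every $i$, choose $\lambda_i=\mu_i=1-p_i$ and $\lambda_i'=\mu_i'=p_i$. Both runs succeed, and (2) holds with equality. ∎

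**Lemma 3** *From an instance of Grid Embedded SAT one can construct, in time $2^{O(\sqrt N)}$, a closed program with empty output that has a successful run if and only if the formula is satisfiable. It has $O(N^2)$ steps, capacities $2^{O(\sqrt N)}$ and depth $O(\sqrt N)$.*

**Proof** Enlarge the grid so that $N=k^2$ with $k$ a power of two. Give each grid vertex four *ports*: north, east, south and west. A port is *used* if a path of the drawing leaves the vertex through it.

For each vertex we build a closed program of constant length that outputs one bit per port, in this order. Unused ports get $0$. For the used ports there are two cases.

*Case 1. The vertex is a clause or an inner vertex of a path.* Create a bit with value $1$ and apply Splits, so that exactly one used port, freely chosen, gets $1$.

*Case 2. The vertex is a variable.* If all its occurrences have the same sign, all ports get $0$.

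If the sign changes once along the list of used ports, Split a bit with value $1$. When there are three ports, also duplicate the bit of the sign that occurs twice, using Flag and then Move.

If the sign changes twice, Split two bits with value $1$ side by side. Then use Move to replace the two middle bits by their maximum.

In each situation, two ports of opposite signs never both get $0$. Moreover, for each truth value some output gives $0$ to all ports whose literal is true.

We claim that the formula is satisfiable if and only if the outputs can be chosen so that no two facing ports both get $1$.

Given such outputs, follow the path that starts at a clause's port with value $1$. Each inner vertex is entered through a $0$ and left through a $1$, so the path ends at a variable port with value $0$. We can consistently make all literals on such ports true, and this satisfies every clause.

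Conversely, take a satisfying assignment and select one true literal in each clause. On selected paths, let the clause and the inner vertices put their $1$ toward the variable. On other paths, let the inner vertices put it toward the clause. Let each variable give $0$ to its true literals. This proves the claim.

We now combine the vertex programs. The program of a rectangle will output its boundary ports clockwise from the northwest corner, as four lists $\mathsf{N},\mathsf{E},\mathsf{S},\mathsf{W}$.

If rectangle 2 lies east of rectangle 1, run program 1, place the head after $\mathsf N_1$, and run program 2. This gives

$$\mathsf N_1\ \mathsf N_2\ \mathsf E_2\ \mathsf S_2\ \underline{\mathsf W_2\ \mathsf E_1}\ \mathsf S_1\ \mathsf W_1 .$$

If rectangle 2 lies south of rectangle 1, place the head after $\mathsf S_1$ instead. This gives

$$\mathsf N_1\ \mathsf E_1\ \underline{\mathsf S_1\ \mathsf N_2}\ \mathsf E_2\ \mathsf S_2\ \mathsf W_2\ \mathsf W_1 .$$

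In both cases the facing ports form nested pairs in the underlined part. Repeated use of Test(1) checks and removes them, leaving the boundary of the union in the required order. Apart from the two closed programs, a join uses a number of steps linear in the length of their outputs.

Using three joins for each doubling of the side, build programs for the $k\times k$ blocks of the grid. Their depth is $O(1+2+4+\dots+k)=O(k)$.

Next apply Lemma 2 to the east and south sides of each block, and its mirror image to the west and north sides. This adds $O(k)$ to the depth and leaves eight registers per block. Facing sides are listed in opposite directions, so $p_i$ faces $p_i'$.

Finally, join the $k\times k$ array of blocks in the same way, now with Test($2^k+1$). The nested pairs are $x,x'$ and $y,y'$. By Lemma 2, these Tests can be passed exactly when no two facing ports of adjacent blocks both get $1$.

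A square of $j\times j$ blocks outputs only $8j$ registers, so these joins again add $O(k)$ to the depth. So does discarding the final boundary. Summing over all squares gives $O(N^2)$ steps. ∎

### 3.3 From a program to requests

Fix a closed program with empty output, $S$ steps, depth $\Delta$ and largest capacity $\nu$. Put

$$Z=30\nu^2,\qquad X=12SZ .$$

A register at height $h$ of a stack, where the bottom has height $1$, has *base* $b=X-hZ$. For $a\ge1$, its *slot* $a$ is the node $b+a$ if it is on the right stack, and $-(b+a)$ if it is on the left stack. Thus lower registers lie farther from the origin. Heights are at most $2S$ and do not depend on the run. A register is *buried* during a step if it is on a stack but is neither popped nor pushed by that step.

Each step becomes a *gadget* with three kinds of requests: *anchors*, *guards* and *marks*. Marks lie on slots of the pushed registers. We use the following terms for a route during a gadget.

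- It is *legal* if it is at every anchor at that anchor's release time, and serves every guard.
- It *clears* given input values if it visits the slot of each positive input value.
- The value it *leaves* in a pushed register is the largest slot with an unserved mark, or $0$ if there is none.

**Lemma 4** *Every step has a gadget with integer data in $[-X,X]$ that starts and ends with an anchor at the origin and lasts at most $7\nu X$. It has at most $5\nu$ guards and marks, all at distance at least $3X/4$ from the origin. Moreover:*

*(a) A legal route visits no slot of a buried register.*

*(b) If a legal route clears given input values, then the step has a non-failing outcome on these values that is coordinatewise at most the values left.*

*(c) For all input values and each non-failing outcome, some legal route clears the inputs and serves all marks except one on the slot of each positive output value.*

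**Proof** Time is measured from the start of the gadget. A New step needs one anchor, and a mark on slot $1$ if its value is $1$. For Move, Split and Flag, we may assume by symmetry that the left stack is popped.

*Case 1. The step is a Move.* For $d,d'\in[3X/4,X]$, a *fork with reach $(d,d')$* consists of anchors at the following (time, position) pairs:

$$(0,0),\qquad(d+d',\ d'-d),\qquad(d+d'+|d'-d|,\ 0).$$

A route through these anchors stays in $[-d,d']$ and can reach either end. It cannot reach distance $3X/4$ on both sides, since that takes time at least $9X/4>d+d'$.

The positive arguments $a$ of $\varphi$ correspond to the slots of the popped registers, in order of increasing distance from the origin. For each positive value $v$ of $\varphi$, in decreasing order, use one fork. Its left reach is the farthest slot with $\varphi(a)\le v$, and its right reach is slot $v$ of the pushed register. When the fork starts, release a mark on that slot.

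To clear an input $a\ge1$, the route must go left in a fork with $v\ge\varphi(a)$. It then misses that fork's mark, and no later fork reaches it. This proves (b). For (c), go left in the fork with $v=\varphi(a)$, if there is one, and right in all others. Property (a) follows from the reaches.

*Case 2. The step is a Split.* Use the gadget of Case 1 twice with $\varphi(a)=a$, first for the lower pushed register and then for the upper one. A positive input must be cleared in one of the two, and can be cleared in either. The second gadget does not reach the marks of the first.

*Case 3. The step is Test($\theta$).* Let $b$ and $b'$ be the bases of the left and right inputs. Put anchors at the origin at times $0$ and $2(b+b'+\theta)$, and release guards at $-b$ and $b'$ at time $0$. A legal route can clear values $a,a'$ if and only if $a+a'\le\theta$. It goes beyond either base by at most $\theta\le2\nu<Z$, which proves (a).

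*Case 4. The step is a Flag.* The server crosses the pushed register, visits the left side, and comes back to the right. The release times are chosen so that clearing a positive input forces it to miss one mark in each pushed register. See Appendix A for the details. ∎

Fix an integer $c\ge2$ and put $U=35\nu^2X$. We give each step a *period* of length $U$, which begins with its gadget and is followed by a *pause*.

The *lifetime* of a register runs from the start of the period that pushes it to the end of the period that pops it. The length of a pause is $c$ times the maximum of $U$ and the lifetimes of the registers just popped. Let $T$ be the end of the last pause. Put an anchor at the origin at every integer time of $[0,T]$ outside the gadgets.

We use $cT$ copies of each anchor and $\lceil T/U\rceil$ copies of each guard. For a register with lifetime $\ell$, we use $\lceil T/\ell\rceil$ copies of each of its marks.

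**Lemma 5** *This instance satisfies $T\le SU(c+1)^\Delta$ and $cT\le m\le3cT^2$. If the program has a successful run, then $\mathrm{OPT}\le T+6BST$. Otherwise $\mathrm{OPT}\ge BcT$.*

**Proof** Suppose a single step starts $e$ time units after the start of a closed program containing it. The registers it pops have lifetime at most $e+U$. Hence its pause ends at most $(c+1)(e+U)$ after that start.

A closed subprogram only adds its own duration, which does not depend on what came before it. By induction, a closed program with $S'$ steps and depth $\Delta'$ lasts at most $S'U(c+1)^{\Delta'}$. This bounds $T$.

There are at most $T+1$ anchors and at most $5\nu S\le T$ guards and marks. This gives the bounds on $m$.

*Case 1. The program has a successful run.* Follow the routes of Lemma 4(c), and stay at the origin between them. No anchor waits.

In each step, the guards and marks served within the gadget wait at most

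$$5\nu\cdot7\nu X\cdot\lceil T/U\rceil\le2T$$

in total. Each register has at most one other mark, which is served when the register is popped. Its copies wait at most $\ell\lceil T/\ell\rceil\le2T$ in total. A step pushes at most two registers, so the total waiting time is at most $6ST$. The makespan is at most $T$.

*Case 2. The program has no successful run.* Suppose that some order has total waiting time less than $cT$. Its service times are integers. So at least one copy of every anchor is served without waiting, and the route passes through all anchors on time.

Outside the gadgets the route therefore stays within distance $1/2$ of the origin, and serves no guard or mark. A guard missed in its gadget would wait through a pause of length at least $cU$, and its copies would wait at least $cT$ in total. Hence the route is legal in every gadget. In the same way, each mark is served by the end of the gadget that pops its register, since otherwise it would wait at least $c\ell$.

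By Lemma 4(a), a mark left unserved stays unserved while its register is buried. Thus, in each gadget, the route clears the values that it earlier left in the popped registers.

By Lemma 4(b) and monotonicity, we can now construct a run step by step whose values never exceed the values left by the route. This run passes every Test, a contradiction. ∎

### 3.4 Proof of Theorem 1

Take an instance of Grid Embedded SAT and an integer $\rho\ge1$. Apply Lemmas 3 and 5 with $c=8\rho S+2$. Then

$$\log m=O\big(\sqrt N\,\log(\rho N)\big),\tag{3}$$

and the construction takes time $2^{O(\sqrt N\log(\rho N))}$.

Multiply all times and positions by $M=6m^3$, and then add $i$ to the position of the $i$th request. All positions are now distinct. Since $X\le T\le m$, the instance has the form required by the theorem.

By Lemma 1, the additions change the optimum by at most $6Bm^3=BM$. A satisfiable formula therefore gives

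$$\mathrm{OPT}\le8BSTM,$$

whereas an unsatisfiable formula gives

$$\mathrm{OPT}\ge(c-1)BTM>\rho\cdot8BSTM .$$

So any $\rho$-approximation decides the formula.

For (i), fix $\gamma>0$ and take $\rho=\lceil2^{\gamma\sqrt N}\rceil$. By (3), $\log m=O(\gamma N)$ for large $N$. A ratio $2^{o(\sqrt{\log m})}$ is then eventually below $\rho$. A polynomial-time algorithm with this ratio would decide the formula in time $2^{O(\gamma N)}$. For small $\gamma$, this contradicts the Fact.

For (ii), suppose the ratio is at most $(\log m)^a$ for an integer $a$, and take $\rho=N^a$. Then $\log m=O(\sqrt N\log N)$, so the ratio is eventually below $\rho$. Also $\log m/\log\log m=O(\sqrt N)$, so the running time is $2^{o(N)}$. This again contradicts the Fact. ∎

An offline algorithm can simulate any amount of lookahead. Hence, under ETH, no deterministic online algorithm with total computation polynomial in $L$ has strict competitive ratio $2^{o(\sqrt{\log L})}$ on these instances, however far it sees ahead.

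## 4 Promise and move algorithm and its approximation ratio

The algorithm promises each request a deadline, and pays as if the request waited until then. Among unserved requests with the same deadline, it has to remember only the farthest one on each side of the server. It is therefore enough to keep the number of distinct outstanding deadlines small.

### 4.1 Promise and move algorithm

Assume for now that all data are integers. The parameters are integers $q\ge2$, $g\ge1$ and $F\ge1$. Put $K=\lceil\log_qF\rceil$ and $H=(g+1)q^K$.

For an integer $t$, let $G(t)$ contain, for each $j=0,\dots,K$, the first $g+1$ multiples of $q^j$ that are at least $t$. Then $G(t)\subseteq[t,t+H]$ and $|G(t)|\le(g+1)(K+1)$.

**Lemma 6** *(a) If $d\in G(t)$ and $t\le t'\le d$, then $d\in G(t')$.*

*(b) For integers $r\le s\le r+F$, some $d\in G(r)$ satisfies $d\ge s$ and $d-r\le(1+q/g)(s-r)$.*

**Proof** Part (a) follows from the definition. For (b), take the least $j\ge0$ with $gq^j\ge s-r$. Then $j\le K$. Let $d$ be the first multiple of $q^j$ that is at least $s$. It belongs to $G(r)$. If $j=0$, then $d=s$. Otherwise $d-s<q^j<q(s-r)/g$. ∎

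An integer time is *active* if it lies in some interval $[r_i,r_i+H]$. An integer position is *active* if it is within distance $H$ of some $l_i$. A *state* consists of an active time $t$, an active position $x$, and a set of *promises* $(l,d)$. Such a promise requires a visit to $l$ by time $d$.

**Promise and Move Algorithm**

Start at the origin at time $0$ with no promises. By dynamic programming over the states, find a cheapest way to carry out the following steps.

1. Advance to the next active time $t$ (initially the first one), and choose an active position $x$ reachable by then. Delete all promises at $x$.
2. Process the requests released at $t$ one at a time.
   - 2.1. For $R_i$, choose $d\in G(t)$ and pay $B(d-t)$. If $l_i\ne x$, add the promise $(l_i,d)$.
   - 2.2. Among promises with the same deadline on the same side of $x$, keep only the farthest.
3. If a remaining promise has deadline at most $t$, abandon these choices.
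4. If all requests have been released and no promise remains, it is allowed to pay $t+|x|$ and stop. To continue, go to step 1.

### 4.2 Approximation ratio

**Lemma 7** *Suppose some order has cost $C$ and all its waiting times are at most $F$. Then the algorithm finds a route of cost at most $(1+q/g)C$, using $(mH)^{O(1)}m^{O(g(K+1))}$ arithmetic operations.*

**Proof** By Lemma 6(a), all outstanding deadlines at time $t$ lie in $G(t)$. Each has at most one promise on each side of the server. For given $t$ and $x$ there are therefore at most $(m+1)^{2(g+1)(K+1)}$ sets of promises. There are $O(mH)$ active times and positions, and the bound on the operations follows.

Consider any choices that reach a stop. We claim that a promise $(l,d)$ removed at time $t$ has its position visited during $[t,d]$. Use backward induction on the removals.

While a promise is outstanding, consecutive active times differ by $1$. So step 3 ensures that a promise removed in step 1 is met on time. A promise removed in step 2.2 lies between the server and a retained promise with the same deadline. The server passes it on the way to the retained one. This proves the claim, and hence the true cost is at most the amount paid.

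Conversely, follow the route (1) of the given order, and choose the deadlines by Lemma 6(b). At an active time in $[r_i,r_i+H]$, this route is within distance $H$ of $l_i$, because it visits $l_i$ during that interval. Its position is therefore active.

Every outstanding promise belongs to an unserved request, so step 3 never abandons these choices. Stopping at the last service time, they pay at most $(1+q/g)C$. ∎

**Theorem 2** *On the line, with arbitrary rational data of encoding length $I$, the following ratios can be achieved deterministically.*

*(i) For $0<\varepsilon\le1$, ratio $1+\varepsilon$ in time $m^{O(\varepsilon^{-1}\log(m/\varepsilon))}I^{O(1)}$.*

*(ii) For $0<\alpha\le1$, ratio $O(m^\alpha)$ in time $m^{O(1/\alpha)}I^{O(1)}$.*

**Proof** Let $W^*$ be the largest waiting time in an optimal order. If $W^*=0$, sorting by release time is optimal, so we include that order as a candidate.

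Otherwise, (1) shows that $W^*$ lies between $2^{-O(I)}$ and $2^{O(I)}$. We try all powers of two in this range and keep the best result. One of them, $W$, satisfies $W^*\le W\le2W^*$.

For $0<\eta\le1$, round all positions and release times down to multiples of $\delta=\eta W/(12m^2)$. By Lemma 1, the cost of every order changes by at most $\eta BW/2\le\eta\,\mathrm{OPT}$. Measured in units of $\delta$, the data are now integers, and the waiting times of the optimal order are at most $F=\lceil15m^2/\eta\rceil$.

Run the algorithm, and use the service order of its route on the original instance. By Lemmas 1 and 7, the cost is at most

$$\big((1+q/g)(1+\eta)+\eta\big)\,\mathrm{OPT}.$$

For (i), take $q=2$, $g=\lceil8/\varepsilon\rceil$ and $\eta=\varepsilon/4$. The ratio is at most $1+\varepsilon$, and $K=O(\log(m/\varepsilon))$.

For (ii), take $q=\lceil m^\alpha\rceil$ and $g=\eta=1$. The ratio is $2q+3$, and $K=O(1/\alpha)$.

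In both cases $H\le(g+1)qF$, so Lemma 7 gives the stated running time. ∎

## 5 Conclusion

On a single road, missing information is not the only obstacle to minimizing time cost. With complete information, a route within any fixed factor greater than $1$ of the optimum can be found in quasi-polynomial time. Under ETH it cannot be found in polynomial time, and the exponent of our scheme is optimal up to a factor $O((\log\log m)^2)$.

Two further questions remain. For polynomial time, our results leave a gap between the excluded ratios $2^{o(\sqrt{\log m})}$ and the achieved ratios $O(m^\alpha)$. Also, the reduction relies on exact travel times, so it does not cover a server that is faster than the optimal one by a constant factor.

## Appendix A. Case 4 in Lemma 4

Let the popped register have capacity $n$ and base $b$. Let the pushed register of capacity $2(n+1)n$ have base $b'$. The pushed bit lies just below it, so the slot of the bit is $z^*=b'+Z+1$. Put $\sigma=n+1$, and for $j=0,\dots,2n+2$ define

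$$z_j=b'+\sigma j,\qquad A_j=z^*+(2\sigma+1)(2n+2-j).$$

Also put

$$\Gamma=A_0-z^*\le20\nu^2,\qquad E=A_0+2b+2b'-4\sigma-1 .$$

Two anchors force the server straight from the origin to $z^*$. We reset the clock to $0$ on its arrival. The next anchor is at $b'$ at time $E-b'$, and a last anchor forces it straight back to the origin. The gadget lasts $z^*+E\le7X$. Its other $2n+3$ requests are as follows.

1. A guard at $-(b-2\sigma-1)$ is released at time $0$.
2. A mark at $z^*$ is released at time $A_0-z^*$.
3. For $j=1,\dots,2n+1$, request $j$ is released at $z_j$ at time $A_j-z_j$. It is a guard if $j$ is odd and a mark if $j$ is even.

Consider a legal route during $[0,E-b']$. Let it reach its leftmost position $-d$ at time $\tau$, and let $d'$ be its rightmost position after that. Put $w=\tau-d$. The anchors and the left guard give

$$w\ge z^*,\qquad d\ge b-2\sigma-1,\qquad d'\ge b',\qquad w+2d+2d'\le E.\tag{4}$$

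Time plus position never decreases along a route, so it is at most $w$ before time $\tau$. Consequently request $j$ is served only if $A_j\le w$ or $z_j\le d'$. The mark at $z^*$ is served only if $A_0\le w$ or $z^*\le d'$.

*Property (a).* The last inequality of (4) can be written as

$$(w-z^*)+2(d-b+2\sigma+1)+2(d'-b')\le\Gamma+1 .$$

All three terms are nonnegative, and $\Gamma+2<Z$. Thus $d<b+Z$ and $d'<z^*$. Before time $\tau$, the position is at most $w<b'+2Z$. Hence no buried slot is reached.

*Property (b).* There is nothing to prove for input $0$. If the route clears an input $a\ge1$, then $d\ge b+a$. Among the indices $0,\dots,2n+2$, let $i$ be the least with $A_i\le w$, and let $i'$ be the greatest with $z_{i'}\le d'$. Both exist by (4). From $A_i+2(b+a)+2z_{i'}\le E$ we obtain

$$2a\le2\sigma(i-i'-2)+(i-1).\tag{5}$$

Since $i-1<2\sigma$, this forces $i\ge i'+2$. In particular $A_0>w$, so the mark at $z^*$ is missed.

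Every request $j$ with $i'<j<i$ is missed as well. All odd-numbered requests are guards, so there is exactly one such $j$, and it is even. Hence $i=i'+2$, and (5) gives $j=i-1\ge2a$. The route therefore leaves the value $1$ in the bit, and a value at least $2\sigma a$ in the other register.

*Property (c).* The server waits at $z^*$ until time $w-z^*$, and then travels at full speed to $-d$, to $d'$, and to $b'$.

For input $a=0$, take $w=A_0$, $d=b-2\sigma-1$ and $d'=b'$. Then (4) holds, and every request is served on the way left.

For input $a\ge1$, take $w=A_{2a+1}$, $d=b+a$ and $d'=z_{2a-1}$. Then $w+2d+2d'=E$. On the way left, the server serves the requests $j\ge2a+1$ and the left guard, and it clears the input. On the way back it serves the requests $j\le2a-1$, all of which have been released because $2d\ge\Gamma$. It misses only the mark at $z^*$ and request $2a$, which is the mark on slot $2\sigma a$. ∎
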